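# THE MINIMAX EFFICIENCY OF LOCAL LINEAR SMOOTHERS UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

Fan (1993) showed that the best local linear smoother has asymptotic minimax efficiency at least 89.6% for estimating a regression function at a point under a second-order Taylor constraint. We study the same problem when the design is i.i.d. but only every $k$ of the responses are assumed conditionally independent. For $k=2,3$ the efficiency among all estimators is exactly 100%, even if each error is known to be normal. For every $k\ge4$, a cubic correction lowers the constant factor of the risk. The threshold is the same with two covariates. With four or more, the smoother remains asymptotically minimax up to $k=5$ and is first beaten at $k=6$. The case of three covariates and $k=4,5$ is left open. More generally, Fan's modulus of continuity lower bound holds without its loss factor, for all regular convex constraints with exponent $p$, if and only if $k\le3$, or $k\le5$ and $p\le1/2$.

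*Key words and phrases.* Local linear smoothers, minimax risk, modulus of continuity, $k$-wise independence, moment problem.

**1. Introduction.** Consider estimating the value

$$m(x_0)=E(Y\mid X=x_0)$$

of a regression function from observations $(X_1,Y_1),\dots,(X_n,Y_n)$. Fan (1993) proved that a local linear smoother is asymptotically minimax among linear estimators, and that its efficiency among all estimators is at least 89.6%. His lower bound is the linear minimax risk multiplied by a loss factor $\xi_p<1$, inherited from the problem of a bounded normal mean. Under independent sampling one should not expect to remove this factor, since nonlinear estimators can beat linear minimax ones [Sacks and Strawderman (1982)].

The risk of the smoother, however, is unchanged if the errors are only pairwise independent. Such errors need not be independent. In a two-way layout, for instance, multiply the absolute values of independent standard normal variables by random row signs and column signs. The results are normal, and any three are independent, but some sets of four are not. We ask how much independence is needed before any estimator can do better than the local linear smoother.

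We keep the design i.i.d. and assume that any $k\ge2$ of the responses are conditionally independent. There are three findings.

1. In Fan's class, the smoother is asymptotically minimax among all estimators if and only if $k\le3$. For these $k$ the minimax constant is therefore known in closed form.
2. With $d\ge4$ covariates, it is asymptotically minimax if and only if $k\le5$.
3. The factor $\xi_p$ can be replaced by 1 for all regular convex constraints with exponent $p$ exactly when $k\le3$, or $k\le5$ and $p\le1/2$.

The lower bounds use $k$-wise independent normal errors under which a linear estimator is nearly Bayes. The upper bounds use a bounded cubic correction, and they assume no moment beyond the variance.

Section 2 describes the model and the smoothers, and Section 3 gives their risk. The minimax results are in Section 4. Their limits and their relation to earlier work are discussed in Section 5, and Section 6 contains the proofs.

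**2. Local linear smoothers.** Let $X\in\mathbb R^d$ and $x_0=0$. Following Fan, we constrain the joint density $f$ in two parts. The design density and the conditional variance are restricted by

$$\mathscr F_{b,B}=\{f:\ \sigma^2(x)\le B,\ f_X(0)\ge b,\ |f_X(x)-f_X(y)|\le c|x-y|^\alpha\}.$$

We assume this class is nonempty. By dilation, it then admits a design density $f_0$ with $f_0(0)=b$.

For $s=1,2$, let $\mathscr C_{s,d}$ consist of those $f\in\mathscr F_{b,B}$ for which

$$|m(0)|\le C^*,\qquad |m(x)-\ell(x)|\le C|x|^s/s \tag{2.1}$$

for some polynomial $\ell$ of degree at most $s-1$. Thus $\mathscr C_{2,1}$ is Fan's class $\mathscr C_2$.

DEFINITION. $\mathscr P_k(f)$ is the set of laws of the sample under which $X_1,\dots,X_n$ are i.i.d. with density $f_X$ and, given all the covariates, $Y_i$ has density $f(\cdot\mid X_i)$ and any $k$ of the $Y_i$ are independent.

Put

$$\lambda=\frac sd,\qquad p=\frac{2\lambda}{1+2\lambda},\qquad q=1-p,\qquad \tau^2=\frac pq=2\lambda, \tag{2.2}$$

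and let $K(t)=(1-t^\lambda)_+$ for $t\ge0$. Integrals of $K$ and $K^2$ are over $(0,\infty)$, and $\int K^2=p\int K$. With $\kappa_d$ the volume of the unit ball, the bandwidth $h$ is determined by

$$N=nb\kappa_dh^d,\qquad \theta=Ch^s/s,\qquad N\theta^2\int K^2=\tau^2B. \tag{2.3}$$

Let $t_i=|X_i/h|^d$. Fit a polynomial of degree $s-1$ by least squares with weights $K(t_i)$, and write its value at 0 as

$$\hat m=\sum_i w_iY_i. \tag{2.4}$$

For $s=2$ this is the local linear smoother with the Epanečnikov kernel. For $s=1$ it is the Nadaraya–Watson estimator with the triangular kernel. All estimators that we construct are finally truncated to $[-C^*,C^*]$, and are set to 0 if a least squares fit is not unique.

**3. Asymptotic properties.** Let $\rho_n=q\theta^2$. For $s=2$ and $d=1$,

$$h=\left(\frac{15B}{bC^2n}\right)^{1/5},\qquad \rho_n=\frac34\,15^{-1/5}C^{2/5}\left(\frac B{bn}\right)^{4/5}. \tag{3.1}$$

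THEOREM 1. *For every $k\ge2$, the maximum mean squared error of $\hat m$ over $f\in\mathscr C_{s,d}$ and $P\in\mathscr P_k(f)$ is $\rho_n(1+o(1))$.*

This is the usual bias and variance calculation [Fan (1993); Fan, Gasser, Gijbels, Brockmann and Engel (1997)]. Fan's own version of the smoother adds $n^{-2}$ to a denominator instead of truncating. It is linear in the responses, so its risk is the same for all $k\ge2$, and our conclusions for $\mathscr C_{2,1}$ apply to it too.

**4. Asymptotic minimax theory.** Define

$$R_k(n,\mathscr F)=\inf_{\hat T}\ \sup_{f\in\mathscr F}\ \sup_{P\in\mathscr P_k(f)}E_P\big(\hat T-m(0)\big)^2,$$

where $\hat T$ ranges over all measurable estimators. This risk is nonincreasing in $k$, and $k=n$ gives the usual minimax risk. Below, $k\ge2$ is fixed as $n\to\infty$.

4.1. *The exact minimax risk.* The dividing condition is

$$k\le3,\qquad\text{or}\qquad k\le5\ \text{ and }\ p\le1/2. \tag{4.1}$$

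THEOREM 2. *Under (4.1),*

$$R_k(n,\mathscr C_{s,d})=\rho_n(1+o(1)),$$

*so $\hat m$ is asymptotically minimax among all estimators. This remains true if the design density is known to be $f_0$ and each error is known to be $N(0,B)$.*

THEOREM 3. *Suppose that $k\ge6$, or that $k\ge4$ and $d\le s$. Then*

$$\limsup_{n\to\infty}R_k(n,\mathscr C_{s,d})/\rho_n<1.$$

Since $p\le1/2$ means $d\ge2s$, the smallest $k$ at which the smoother can be beaten is as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Local linear ($s=2$) | 4 | 4 | between 4 and 6 | 6 |
| Nadaraya–Watson ($s=1$) | 4 | 6 | 6 | 6 |

REMARK 1. For $s=1$ the lower bound uses only functions with Lipschitz constant $C$. Both theorems therefore also hold for Fan's Lipschitz class, with the bound $|m(0)|\le C^*$ added.

4.2. *Modulus of continuity.* Let $d=1$ and $\mathscr F=\mathscr F_m\cap\mathscr F_{b,B}$, where $\mathscr F_m$ is a convex constraint on $m$. Its modulus of continuity is

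$$\omega(\varepsilon)=\sup\{|m_1(0)-m_0(0)|:\ m_0,m_1\in\mathscr F_m,\ \|m_1-m_0\|_2\le\varepsilon\}.$$

As in Fan (1993), the constraint is *regular with exponent $p\in(0,1)$* if $\omega(\varepsilon)\sim A_0\varepsilon^p$ as $\varepsilon\to0$ for some $A_0>0$, and the supremum is attained by pairs satisfying

$$m_1(x)-m_0(x)=\varepsilon^pG(x/\varepsilon^{2q})(1+o(1)) \tag{4.2}$$

uniformly in $x$, with $G$ bounded and continuous.

THEOREM 4. *If $(k,p)$ satisfies (4.1), then for every convex constraint that is regular with exponent $p$,*

$$R_k(n,\mathscr F)\ge\frac{p^pq^q}{4}\,\omega^2\left(2\sqrt{\frac B{nb}}\right)(1+o(1)). \tag{4.3}$$

*For every other pair $(k,p)$ there is a convex constraint, regular with exponent $p$, for which the ratio of the left side of (4.3) to the right side has limit superior less than 1.*

The right side of (4.3) is the bound in Fan's Theorem 6 with $\xi_p$ replaced by 1.

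4.3. *Heuristics of a two-point subproblem.* We explain informally where (4.1) comes from. Along the hardest direction, one estimates a random sign $S$ from $y=S(\tau+Z)$, where $Z$ has mean 0 and variance 1. The best linear rule is $y/y_0$, with $y_0=\tau+1/\tau$. It is the Bayes rule when the joint law of $(S,y)$ is

$$\tfrac12(1+Sy/y_0)\,\mu(dy) \tag{4.4}$$

for a symmetric law $\mu$ on $[-y_0,y_0]$.

The variable $Z$ is a weighted sum of many errors. In the limit, $k$-wise independence prescribes its first $k$ moments and nothing else. A small mass placed far away can raise the highest prescribed even moment and give the next odd moment any value, but it cannot alter the lower moments.

Under (4.4) the mean and variance of $Z$ can always be matched, which suffices for $k\le3$. The third moment can be matched when $\tau\le1$, that is, when $p\le1/2$. The fourth moment is then $3-2\tau^2$ instead of 3. Distant mass makes up this deficit when $k\le5$, but not when the sixth moment is prescribed.

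4.4. *A nonlinear improvement.* Fix $A\ge1$. Let $w_i'$ be the weights (2.4) for the kernel $1\{t\le A\}$, and put

$$g_i=\frac{w_i}{q\theta},\qquad a_i=\frac{w_i-w_i'}{q\theta},\qquad v=\tau^2-\frac1{qA}\int_0^AK. \tag{4.5}$$

Split the indices into three groups according to their residue modulo 3. In each group, fit a polynomial of degree $s-1$ in $x/h$ by ordinary least squares to the observations with $t_i\le1$. Let $\hat\ell$ be the coefficientwise median of the three fits, and let $\hat\varepsilon_i=Y_i-\hat\ell(X_i)$.

Write $[y]_L$ for $y$ truncated to $[-L,L]$. With $L=4(1+\tau)$ and $\hat z_i=[a_i\hat\varepsilon_i]_\Delta$, define

$$\hat U=\sum_{i,j,l\ \mathrm{distinct}}\hat z_i\hat z_j\hat z_l+3v^2\sum_i\hat z_i,$$

$$\tilde m=\hat\ell(0)+q\theta\Big\{\sum_i[g_i\hat\varepsilon_i]_L-\eta\,[\hat U]_M\Big\}. \tag{4.6}$$

Without truncation and with $\eta=0$, this is $\hat m$. The correction is essentially a cubic function of the difference between two smoothers. We prove Theorem 3 by taking the constants $\Delta$ and $M$ large and $\eta$ small.

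**5. Discussion.**

5.1. *What is not settled.* We have not decided whether the local linear smoother is asymptotically minimax when $d=3$ and $k=4,5$. The proof of Theorem 2 does give, for all $s$, $d$ and $k\le5$,

$$\liminf_{n\to\infty}R_k(n,\mathscr C_{s,d})/\rho_n\ge(2p^pq^q)^{-1}. \tag{5.1}$$

In the open case $p=4/7$, so the efficiency, which is the square root of this ratio of risks, exceeds 99.4%.

The gain in Theorem 3 is not quantified, and we do not determine the minimax constant under full independence. Our least favorable error laws depend on $n$, on the design and on the regression function. We make no claim for a fixed stationary error process.

5.2. *Relation to other work.* The linear minimax theory and the method of the hardest one-dimensional subproblem are developed in Sacks and Ylvisaker (1978), Donoho and Liu (1991), Fan (1993) and Donoho (1994). Recent bounds on pointwise minimax constants, under independent sampling, are given by Young (2026) and Young, Shah and Samworth (2026). The idea of improving a linear minimax estimator by a nonlinear perturbation is due to Sacks and Strawderman (1982). Theorem 3 adds the order of independence that suffices, under a variance bound alone.

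Proving a linear rule minimax by finding a submodel with a linear posterior mean goes back at least to Hodges and Lehmann (1950). Janson (1988) and Pruss (1998) showed that limited independence does not imply the central limit theorem, and Benjamini, Gurel-Gurevich and Peled (2012) related it to the moment problem.

Lemma 2 below combines two known ideas. One is a law that is normal except in one direction, where it matches normal moments [Diakonikolas, Kane and Stewart (2017)]. The other is the correction of an almost $k$-wise independent law to an exactly $k$-wise independent one [Alon, Goldreich and Mansour (2003); O'Donnell and Zhao (2018)].

**6. Proof.**

PROOF OF THEOREM 1. The Hölder condition bounds $f_X$ uniformly, so $\varphi=f_X(0)/b$ lies in a bounded subset of $[1,\infty)$. Let $F$ be bounded by a fixed constant and vanish for $|u|^d>\log n$; it may depend on $n$ and $f$. Since $N$ and $1/h$ grow as powers of $n$, the Hölder condition and Bernstein's inequality give

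$$\Big|\frac1N\sum_iF(X_i/h)-\frac{\varphi}{\kappa_d}\int F(u)\,du\Big|\le\frac1{\log n} \tag{6.1}$$

with probability $1-O(n^{-2})$, uniformly in $f$. The same holds within each group of Section 4.4, with $N/3$ in place of $N$. If $F(u)=F_0(|u|^d)$, then $\kappa_d^{-1}\int F=\int_0^\infty F_0$.

We use (6.1) for finitely many $F$, and call the design *typical* when all these inequalities hold. Our estimators are bounded, so other designs contribute $O(n^{-2})=o(\rho_n)$ to their risks.

Condition on a typical design. The kernel is radial, so the normal equations are asymptotically diagonal, and uniformly in $i$,

$$w_i=\frac{K(t_i)}{\varphi N\int K}(1+o(1)),\qquad w_i'=\frac{1\{t_i\le A\}}{\varphi NA}(1+o(1)). \tag{6.2}$$

Both sets of weights reproduce polynomials of degree $s-1$ exactly. Let $\varepsilon_i=Y_i-m(X_i)$ and $r_i=m(X_i)-\ell(X_i)$, so that $|r_i|\le\theta t_i^\lambda$. Then

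$$\frac{\sum w_iY_i-m(0)}{q\theta}=\beta+\sum g_i\varepsilon_i,\qquad \beta=\sum g_ir_i.$$

Since $\int t^\lambda K=\int(K-K^2)=q\int K$, (2.3) and (6.2) yield

$$|\beta|\le1+o(1),\qquad B\sum g_i^2=\tau^2/\varphi+o(1). \tag{6.3}$$

The errors are uncorrelated, so the risk is at most $q^2\theta^2(1+\tau^2+o(1))=\rho_n(1+o(1))$.

For equality, take the design density $f_0$, the function $m(x)=\theta K(|x/h|^d)$ and independent $N(0,B)$ errors. Then $\beta\to-1$ and $\varphi=1$. The estimator (2.4) is conditionally normal, so its truncation is negligible. □

The lower bounds rest on three lemmas. In them $\tau$ is any positive number, and $\phi$ is the standard normal density.

LEMMA 1. *Let $k=3$, or let $k=5$ and $\tau\le1$. For every $\delta\in(0,1)$ there is a Lipschitz function $D\ge\delta/2$ such that $D\phi$ is a probability density with the same first $k$ moments as $\phi$, and such that the following holds. If $Z$ has density $D\phi$ and $S$ is an independent random sign, then for every measurable $T$,*

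$$E\big(T(S(\tau+Z))-S\big)^2\ge\frac{1-\delta}{1+\tau^2}.$$

PROOF. Let $y_0=\tau+1/\tau$. If $k=3$, let $\mu$ be uniform on $\pm\sqrt{1+\tau^2}$. If $k=5$, let $\mu$ be the symmetric law on $\{0,\pm\sqrt{3+\tau^2}\}$ with second moment $1+\tau^2$. In both cases $\mu$ is carried by $[-y_0,y_0]$; in the second case this uses $\tau\le1$.

Let $\nu$ be the law of $y-\tau$ when $y$ has law $(1+y/y_0)\mu(dy)$. If $Z\sim\nu$, the sign and the observation have the joint law (4.4). The posterior mean of $S$ is $y/y_0$, and the Bayes risk is

$$1-(1+\tau^2)/y_0^2=1/(1+\tau^2).$$

Under $(1+y/y_0)\mu(dy)$, the first two moments of $y$ are $\tau$ and $1+\tau^2$. When $k=5$, the next two are $\tau^3+3\tau$ and $\tau^4+4\tau^2+3$. Hence $\nu$ has moments $0,1$ when $k=3$, and $0,1,0,3-2\tau^2$ when $k=5$.

Write $k=2l+1$. Let $\mathcal K$ be the convex cone of moment vectors $(c_0,\dots,c_k)$ of smooth, nonnegative, compactly supported functions. Its dual cone consists of the nonnegative polynomials of degree at most $k$, and these are sums of squares of polynomials of degree at most $l$. So every vector with a positive definite Hankel matrix $(c_{i+j})_{0\le i,j\le l}$ lies in the closure of $\mathcal K$. Such vectors form an open set, so by convexity they lie in $\mathcal K$ itself.

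The Hankel matrix of $(1-\delta/2)\phi-(1-\delta)\nu$ is $\delta/2$ times that of $\phi$, plus a nonnegative amount in its last diagonal entry. It is therefore positive definite. It stays so when $\nu$ is replaced by its convolution $\nu_1$ with a smooth even density of sufficiently small support. Thus some smooth, compactly supported $\psi\ge0$ has the same moments of orders $0,\dots,k$ as $(1-\delta/2)\phi-(1-\delta)\nu_1$. Define $D$ by

$$D\phi=(1-\delta)\nu_1+\psi+\tfrac\delta2\phi.$$

This density has the required moments, and $D-\delta/2$ is nonnegative, smooth and compactly supported. Passing from $\nu$ to $\nu_1$ adds independent noise to the observation and cannot lower the Bayes risk. The conclusion follows from $D\phi\ge(1-\delta)\nu_1$. □

LEMMA 2. *Let $D$ and $\delta$ be as in Lemma 1. There is $\delta'>0$ with the following property. For every $n$ and every unit vector $a\in\mathbb R^n$ with $\max|a_i|\le\delta'$, there is a law $Q_a$ on $\mathbb R^n$ under which any $k$ coordinates are independent standard normal, and whose density is within $L_1$ distance $\delta$ of $D(a\cdot z)\prod\phi(z_i)$. It can be chosen measurably in $a$.*

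PROOF. Norms and expectations refer to $z\sim N(0,I_n)$. In terms of the orthonormal Hermite polynomials $H_j$, the moment conditions give $D-1=\sum_{j>k}d_jH_j$. Also

$$H_j(a\cdot z)=\sum_{j_1+\dots+j_n=j}\binom{j}{j_1,\dots,j_n}^{1/2}\prod_ia_i^{j_i}H_{j_i}(z_i).$$

The terms involving at most $k$ coordinates have total squared norm equal to the probability that $j$ independent draws from the distribution $(a_i^2)$ take at most $k$ values. For $j>k$, this event forces a tie among the first $k+1$ draws. Hence, if $u\in L_2$ is a sum of functions of at most $k$ coordinates each,

$$\big|E\{(D(a\cdot z)-1)u\}\big|\le\binom{k+1}{2}^{1/2}\delta'\,\|D-1\|_2\,\|u\|_2. \tag{6.4}$$

Divide the line into $2^J$ intervals of equal normal probability. Let the $\sigma$-field $\mathcal G$ record the interval containing each $z_i$, and put $\bar D=E(D(a\cdot z)\mid\mathcal G)$ and $\bar z_i=E(z_i\mid\mathcal G)$. Then

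$$\|D(a\cdot z)-\bar D\|_2\le\|D(a\cdot z)-D(a\cdot\bar z)\|_2\le\operatorname{Lip}(D)\,\|z_1-\bar z_1\|_2\le\delta/2$$

for some $J$ that does not depend on $n$ or $a$.

Let $\mathcal H$ be the span of the $\mathcal G$-measurable functions of at most $k$ coordinates. If each interval is coded by $J$ signs, every $u\in\mathcal H$ is a polynomial of degree at most $kJ$ in independent random signs. Bonami's inequality [O'Donnell (2014), Theorem 9.21] states that such a polynomial satisfies $\|u\|_4\le3^{kJ/2}\|u\|_2$. By Hölder's inequality, $\|u\|_2\le3^{kJ}\|u\|_1$.

For small enough $\delta'$, the functional in (6.4) therefore has norm at most $\delta/2$ on $(\mathcal H,\|\cdot\|_1)$. By the Hahn–Banach theorem there is a $\mathcal G$-measurable $u_0$ with $|u_0|\le\delta/2$ and

$$E(u_0u)=E\{(D(a\cdot z)-1)u\},\qquad u\in\mathcal H.$$

This is a finite-dimensional convex system, and its solution of least $L_2$ norm is measurable in $a$.

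Let $Q_a$ have density $\bar D-u_0\ge0$ with respect to $N(0,I_n)$. If $F$ is a bounded function of $k$ coordinates, then $u=E(F\mid\mathcal G)$ lies in $\mathcal H$, and

$$E\{(\bar D-u_0)F\}=E\{(\bar D-u_0)u\}=Eu=EF.$$

So $Q_a$ is a probability law with the required marginals. Finally, $\|\bar D-u_0-D(a\cdot z)\|_1\le\delta$. □

LEMMA 3. *Let $k\le3$, or let $k\le5$ and $\tau\le1$. Suppose that $\mathscr F$ contains the two models with design density $f_0$, errors $N(0,B)$ and regression functions $\bar m_n\pm\psi_n$, where*

$$\sup|\psi_n|\to0,\qquad n\int\psi_n^2f_0\to\tau^2B.$$

*Then $R_k(n,\mathscr F)\ge\psi_n(0)^2(1+o(1))/(1+\tau^2)$.*

PROOF. By monotonicity we may take $k=3$ or $5$. Fix $\delta$, and take $D$ and $\delta'$ from Lemmas 1 and 2. Let $\tau_n^2=\sum\psi_n(X_i)^2/B$. Its mean tends to $\tau^2$ and its variance is $O(\sup\psi_n^2)$, so $\tau_n\to\tau$ in probability.

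With probability tending to 1, the unit vector $a_i=\psi_n(X_i)/(\tau_n\sqrt B)$ satisfies $\max|a_i|\le\delta'$. On this event draw $z$ from $Q_a$, and otherwise draw it from $N(0,I_n)$. With an independent random sign $S$, put

$$Y_i=\bar m_n(X_i)+S\psi_n(X_i)+\sqrt B\,Sz_i.$$

For each value of $S$, the law of the sample lies in $\mathscr P_k(f)$ for one of the two models.

Estimating $m(0)$ amounts to estimating $S$ from $S(\tau_na+z)$, with the loss multiplied by $\psi_n(0)^2$. Estimates of $S$ may be restricted to $[-1,1]$, so that their loss is at most 4. Replacing $Q_a$ by the density $D(a\cdot z)\prod\phi(z_i)$ then changes the conditional Bayes risk by at most $4\delta$.

After this replacement, the component of the data orthogonal to $a$ is independent of $S$ and of the component along $a$. The latter is $S(\tau_n+Z)$, where $Z$ has density $D\phi$. By continuity of translation in $L_1$ and Lemma 1, the limit inferior of the Bayes risk for $S$ is at least $(1-\delta)/(1+\tau^2)-4\delta$. Let $\delta\to0$. □

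PROOF OF THEOREM 2. Return to $\tau^2=p/q$, and take $\bar m_n=0$ and $\psi_n(x)=\theta(1-|x/h|^s)_+$. For large $n$, the functions $\pm\psi_n$ satisfy (2.1) with $\ell=\pm\theta$. By (2.3), $n\int\psi_n^2f_0\to\tau^2B$. Since $\tau\le1$ is equivalent to $p\le1/2$, Lemma 3 applies under (4.1). It gives the asymptotic lower bound $\theta^2/(1+\tau^2)=\rho_n$, and Theorem 1 gives the upper bound.

For (5.1), multiply $h$ by $(q/p)^{1/(2s+d)}$. This replaces $\tau$ by 1 and $\theta^2$ by $(q/p)^p\theta^2$. Lemma 3 then gives the bound $(q/p)^p\theta^2/2=\rho_n/(2p^pq^q)$. □

We now turn to the estimator (4.6), with $k\ge4$. A *configuration* consists of a density in the class, a typical design, and a $k$-wise independent conditional law of the responses. Expectations are conditional on the design. Let $I$ be the set of indices with $(g_i,a_i)\ne(0,0)$, and put

$$\mu_0=\sum a_ir_i,\qquad v'=v+\frac1{qA}\int_A^\infty K.$$

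The next lemma will be used for two different classes, so we list what it needs. The bounds in (i)–(iii) are uniform over configurations.

CONDITION 1.

(i) $|I|=O(N\log n)$, $\max(|g_i|+|a_i|)=O(N^{-1/2})$, $\sum(g_i^2+a_i^2)=O(1)$ and $\mu_0=O(1)$.

(ii) $\big\|\max_{i\in I}|\hat\varepsilon_i-\varepsilon_i|\big\|_4=O(N^{-2/5})$.

(iii) $|\beta|\le1+o(1)$ and $B\sum g_i^2\le\tau^2+o(1)$.

(iv) There is a constant $\gamma$ such that, along any sequence of configurations with $\beta\to1$ and $B\sum g_i^2\to\tau^2$,

$$B\sum g_ia_i\to v,\qquad B\sum a_i^2\to v',\qquad \liminf\mu_0\ge-v-\gamma.$$

LEMMA 4. *Let the class be invariant under $Y\mapsto-Y$, and let Condition 1 hold with $v>0$. Put $\Sigma_k=0$ for $k\ge6$, and*

$$\Sigma_k=\tfrac14\{v'(\tau^2+2v+v')+(v+v')^2\}\qquad\text{for }k=4,5.$$

*If $\Gamma=2v^3-\gamma^3-\Sigma_k>0$, then there are constants $\Delta$, $M$ and $\eta$ for which the maximum risk of $\tilde m$, divided by $\rho_n$, has limit superior less than 1.*

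PROOF. Take $\Delta\ge4$, and write $\pi_L(y)=y-[y]_L$. Define

$$e_i=[g_i\varepsilon_i]_L,\qquad z_i=[a_i\varepsilon_i]_\Delta,\qquad e=\beta+\sum e_i,\qquad V=\mu_0+\sum z_i,$$

$$U=V^3-3V\sum z_i^2+2\sum z_i^3+3v^2V.$$

We use the following fact for $j=4,6$. A sum of uniformly bounded, $j$-wise independent variables with bounded mean and variance is bounded in $L_j$. Indeed, its $j$th moment is the same as under independence, so Rosenthal's inequality applies.

*Step 1: removal of the residuals.* We show that, uniformly, and before the final truncation,

$$\big\|(\tilde m-m(0))/(q\theta)-(e-\eta[U]_M)\big\|_2\to0. \tag{6.5}$$

The weights reproduce $\hat\ell$ and $\ell$. Hence

$$\frac{\tilde m-m(0)}{q\theta}=e-\eta[\hat U]_M-\sum\{\pi_L(g_i\hat\varepsilon_i)-\pi_L(g_i\varepsilon_i)\},$$

$$\sum\hat z_i=V-\sum\{\pi_\Delta(a_i\hat\varepsilon_i)-\pi_\Delta(a_i\varepsilon_i)\}.$$

Let $\zeta=\max_i(|g_i|+|a_i|)|\hat\varepsilon_i-\varepsilon_i|$, so that $\|\zeta\|_4=O(N^{-9/10})$. Let $N_0$ count the indices with $(|g_i|+|a_i|)|\varepsilon_i|>2$. By Chebyshev's inequality $EN_0=O(1)$, and hence $\|N_0\|_4=O(1)$.

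If $\zeta\le2$, only these indices contribute to the two sums of differences. Each sum is therefore at most $\zeta N_0+|I|\zeta^2/2$ in absolute value, and this tends to 0 in $L_2$. For $j=2,3$,

$$\Big|\sum\hat z_i^j-\sum z_i^j\Big|\le3\Delta\Big(\zeta\sum|z_i|+|I|\zeta^2\Big),$$

which tends to 0 in probability because $\sum E|z_i|=O(N^{1/2}\log n)$.

Now $\hat U$ is the same polynomial in $\sum\hat z_i$, $\sum\hat z_i^2$, $\sum\hat z_i^3$ as $U$ is in $V$, $\sum z_i^2$, $\sum z_i^3$, and the latter are bounded in $L_4$. So $\hat U-U\to0$ in probability, and (6.5) follows.

*Step 2: nearly extremal configurations.* Let $\sigma_i^2=E\varepsilon_i^2$ and $\Lambda=\sum E(g_i^2\varepsilon_i^2-e_i^2)$, so that $0\le\Lambda\le\tau^2+o(1)$. The identity $y^2-[y]_L^2=2L|\pi_L(y)|+\pi_L(y)^2$ gives

$$\sum|Ee_i|\le\Lambda/(2L),\qquad \sum E\pi_L(g_i\varepsilon_i)^2\le\Lambda.$$

As $L=4(1+\tau)$, for large $n$,

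$$Ee^2\le\Big(|\beta|+\frac\Lambda{2L}\Big)^2+\sum g_i^2\sigma_i^2-\Lambda\le\beta^2+\sum g_i^2\sigma_i^2-\frac\Lambda2\le1+\tau^2+o(1). \tag{6.6}$$

Until Step 5, consider any sequence of configurations, with $n\to\infty$, along which $Ee^2\to1+\tau^2$. Changing the sign of $Y$ leaves $e[U]_M$ unchanged, so we may assume $\beta\ge0$. Then (6.6) forces

$$\beta\to1,\qquad\Lambda\to0,\qquad B\sum g_i^2\to\tau^2,\qquad\sum g_i^2(B-\sigma_i^2)\to0.$$

Thus $Ee\to1$ and (iv) applies. By the Cauchy–Schwarz inequality, $\sum g_ia_i\sigma_i^2\to v$.

Next,

$$g_ia_i\varepsilon_i^2-e_iz_i=\pi_L(g_i\varepsilon_i)z_i+g_i\varepsilon_i\pi_\Delta(a_i\varepsilon_i).$$

In absolute value, the first term is at most $|a_i\varepsilon_i\pi_L(g_i\varepsilon_i)|$. So is the second when $L|a_i|\le\Delta|g_i|$; otherwise the second is at most $La_i^2\varepsilon_i^2/\Delta$. The expectations of these bounds sum to $O(\Lambda^{1/2})+O(1/\Delta)$. Also $|Ez_i|\le Ba_i^2/\Delta$. Consequently

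$$\operatorname{Cov}(e,V)=v+O(1/\Delta)+o(1),\qquad \bar\mu:=EV=\mu_0+O(1/\Delta). \tag{6.7}$$

Here and below, the constants in $O(1/\Delta)$ do not depend on $\Delta$, $M$ or the sequence.

*Step 3: the gain from the cubic term.* The statistic $U$ is a multilinear polynomial of degree 3 in the $z_i$, since

$$U=\mu_0^3+3\mu_0^2\sum z_i+3\mu_0\sum_{i\ne j}z_iz_j+\sum_{i,j,l\ \mathrm{distinct}}z_iz_jz_l+3v^2V.$$

Each monomial of $eU$ involves at most four errors. We may therefore compute as under independence:

$$E(eU)=Ee\,EU+\sum_i\operatorname{Cov}(e_i,z_i)\,E\frac{\partial U}{\partial z_i}.$$

The expectations of $U$ and its derivatives are obtained by substituting $Ez_j$ for each $z_j$. Since $\max|Ez_j|\to0$ and $\sum|Ez_j|=O(1)$, they are $\bar\mu^3+3v^2\bar\mu+o(1)$ and, uniformly in $i$, $3\bar\mu^2+3v^2+o(1)$. By (6.7) and (iv),

$$E(eU)=(\bar\mu+v)^3+2v^3+O(1/\Delta)+o(1)\ge2v^3-\gamma^3-O(1/\Delta)-o(1). \tag{6.8}$$

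*Step 4: the loss from truncating $U$.* Write $U-[U]_M=\chi U$, where $0\le\chi\le1$ and $\chi=0$ unless $|U|>M$. Let $W=e-Ee$ and $Z=V-EV$.

The variables $W$, $Z$, $\sum z_i^2$ and $\sum z_i^3$ are bounded in $L_4$ by constants depending on $\Delta$. Both $U$ and $eU-WZ^3$ are polynomials of degree at most 3 in them, with bounded coefficients, and so are bounded in $L_{4/3}$. Hence $P(\chi>0)=O_\Delta(1/M)$, and by Hölder's inequality,

$$E(\chi eU)=E(\chi WZ^3)+O_\Delta(M^{-1/4}).$$

If $k\ge6$, then $W$ and $Z$ are bounded in $L_6$, and $E(\chi WZ^3)=O_\Delta(M^{-1/3})$.

If $k=4,5$, use $WZ^3\le\{Z(W+Z)\}^2/4$. Expand $Z(W+Z)$ as a double sum of centered variables, with diagonal part $Q_0$ and off-diagonal part $Q_1$. The sum $Q_0$ is bounded in $L_4$, so $E(\chi Q_0^2)=O_\Delta(M^{-1/2})$. Four-wise independence gives

$$EQ_1^2\le\operatorname{Var}(Z)\operatorname{Var}(W+Z)+\operatorname{Cov}(Z,W+Z)^2.$$

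We have $\operatorname{Var}Z\le v'+o(1)$ and $\operatorname{Var}W\le\tau^2+o(1)$. With (6.7), this shows that $EQ_1^2\le4\Sigma_k+O(1/\Delta)+o(1)$.

In both cases, therefore,

$$E(\chi eU)\le\Sigma_k+O(1/\Delta)+O_\Delta(M^{-1/4})+o(1).$$

Subtract this from (6.8). Choosing first $\Delta$ and then $M$ large, we obtain $\liminf E(e[U]_M)\ge\Gamma/2$ along every sequence with $Ee^2\to1+\tau^2$.

*Step 5: conclusion.* By Step 4 and (6.6), there is $\delta>0$ such that, for large $n$, every configuration satisfies either $Ee^2\le1+\tau^2-\delta$ or $E(e[U]_M)\ge\Gamma/4$. Hence

$$E(e-\eta[U]_M)^2\le\max\Big\{\big(\sqrt{1+\tau^2-\delta}+\eta M\big)^2,\ 1+\tau^2-\frac{\eta\Gamma}2+\eta^2M^2\Big\}+o(1).$$

For small $\eta>0$, the maximum is less than $1+\tau^2$. The lemma follows from (6.5) and $q^2\theta^2(1+\tau^2)=\rho_n$. □

PROOF OF THEOREM 3. Parts (i) and (iii) of Condition 1 follow from (6.2), (6.3) and $\theta\asymp N^{-1/2}$.

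For (ii), fix one coefficient of $\hat\ell$, and let $D_1,D_2,D_3$ be its errors in the three fits. On a typical design each $D_j$ is an affine function of the errors in group $j$, and $ED_j^2=O(1/N)$. The fourth power of their median is at most $\sum_{j<l}D_j^2D_l^2$. By four-wise independence,

$$E(D_j^2D_l^2)=ED_j^2\,ED_l^2=O(N^{-2}).$$

Since $r_i=O(N^{-1/2})$ on $I$, (ii) holds.

In (iv), $B\sum g_i^2\to\tau^2$ forces $\varphi\to1$, and the two limits then follow from (2.3) and (6.2). Moreover,

$$\mu_0=\beta-\frac{\sum w_i'r_i}{q\theta}\ge\beta-\frac1{qA}\int_0^At^\lambda\,dt-o(1).$$

So Condition 1 holds with

$$v=v'=2\lambda-\frac{\lambda(1+2\lambda)}{(1+\lambda)A},\qquad \gamma=\frac{1+2\lambda}{1+\lambda}A^\lambda-1-v.$$

It remains to choose $A$ so that $\Gamma>0$. Note that $d\le s$ means $\lambda\in\{1,2\}$.

- If $k\ge6$, take $A=1$. Then $v=\lambda/(1+\lambda)$, $\gamma=0$ and $\Gamma=2v^3$.
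- If $k=4,5$ and $\lambda=2$, take $A=5/3$. Then $v=2$, $\gamma=44/27$ and $\Sigma_k=9$, so $\Gamma=7-(44/27)^3>2$.
- If $k=4,5$ and $\lambda=1$, take $A=2$. Then $v=5/4$, $\gamma=3/4$ and $\Sigma_k=215/64$, so $\Gamma=(250-27-215)/64=1/8$.

Lemma 4 completes the proof. □

PROOF OF THEOREM 4. Let $\tau^2=p/q$ and $\varepsilon=2\tau\sqrt{B/(nb)}$. The right side of (4.3) is asymptotic to $q\,\omega^2(\varepsilon)/4$.

Suppose (4.1) holds. Let $\bar m_n$ be the midpoint of the extremal pair at $\varepsilon$, and let $\psi_n$ be half its difference. In (4.2) we have $\|G\|_2\le1$. Strict inequality would give $\omega(\varepsilon)\le\omega(c_0\varepsilon)$ for some $c_0<1$ and all small $\varepsilon$, contrary to the power law. Hence $\|G\|_2=1$, and dominated convergence gives $n\int\psi_n^2f_0\to\tau^2B$. Also $\sup|\psi_n|\to0$. Lemma 3 now yields (4.3).

Suppose (4.1) fails, so that $k\ge6$, or $k\in\{4,5\}$ and $\tau>1$. Let $\lambda=\tau^2/2$, and redefine

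$$K(t)=\frac1{1+t^{2\lambda+1}},\qquad K_*(u)=K(|u|),\qquad \|r\|_*^2=\int_{-\infty}^\infty r(u)^2|u|^{-2\lambda-1}\,du.$$

Let $\mathscr F_m$ be the convex symmetric class of functions with

$$|m(0)|\le C^*,\qquad|m(x)-m(0)|\le|x|^\lambda,\qquad\|m-m(0)\|_*\le\|1-K_*\|_*.$$

For any $h>0$, the function $r(u)=h^{-\lambda}(m(hu)-m(0))$ satisfies $|r(u)|\le|u|^\lambda$ and $\|r\|_*\le\|1-K_*\|_*$.

Integrating $tK'=-K(1-K)/q$ gives $\int K^2=p\int K$, as before. Since $K_*=(1-K_*)|u|^{-2\lambda-1}$, the Cauchy–Schwarz inequality gives

$$\Big|\int K_*r\Big|\le\|1-K_*\|_*^2=q\int K_*. \tag{6.9}$$

It follows that

$$|m(0)|\le h^{-1/2}\|m\|_2\,\|K_*\|_2\Big/\int K_*+qh^\lambda.$$

Equality holds for $m_h(x)=h^\lambda K_*(x/h)$. This function lies in $\mathscr F_m$ for small $h$, because $1-K(t)\le t^\lambda$. By convexity and symmetry, $\pm m_h$ is an extremal pair, so the class is regular with exponent $p$. Choose $h$ by (2.3), with $d=1$ and with $\theta=h^\lambda$. The right side of (4.3) is then asymptotic to $\rho_n=q\theta^2$.

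Use the estimator (4.6) with local constant fits, taking $w_i$ proportional to $K(t_i)1\{t_i\le\log n\}$. Include $K_*(u)r(u)1\{|u|\le\log n\}$ and $r(u)1\{|u|\le A\}$ among the functions in (6.1). Then (6.2) holds for $t_i\le\log n$, and

$$\beta=\frac{\int K_*r}{q\int K_*}+o(1),\qquad \frac{\sum w_i'r_i}{q\theta}=\frac1{2qA}\int_{-A}^Ar+o(1).$$

Here we used that $K_*(u)|u|^\lambda$ is integrable.

Parts (i)–(iii) of Condition 1 follow as before, using (6.9) and the bound $|r_i|\le\theta(\log n)^\lambda$ on $I$. So do the two limits in (iv). If $\beta\to1$, then (6.9) is asymptotically an equality, so $\|r-(1-K_*)\|_*\to0$. Therefore

$$\mu_0\to1-\frac1{qA}\int_0^A(1-K)=-v,$$

and (iv) holds with $\gamma=0$.

As $A\to\infty$, both $v$ and $v'$ tend to $\tau^2$. Thus $\Gamma$ tends to $2\tau^6$ if $k\ge6$, and to $2\tau^6-2\tau^4$ if $k=4,5$. The limit is positive in each case under consideration, so Lemma 4 applies with a large fixed $A$. □
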